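# Consensus of DecFus: A Short Proof by Induction on Graph Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Layer-wise Fusion (DecFus) lets each client average some layers of its model with its neighbors and copy the others from a randomly selected client. Its convergence theorem, Theorem 5.8 of Yang et al. (2026), bounds the mean-square disagreement between clients. The published argument combines an auxiliary Markov chain, products of aggregation matrices and a descent inequality. We give a short, self-contained proof that uses none of these. It consists of one convexity inequality and an induction on the distance from a fixed client. The resulting bound holds in every round and needs only two of the four published terms. The printed statement is false without two corrections: the step size must be small relative to the mixing constant, and the formula for that constant must be replaced. We show by counterexamples that both corrections are necessary, and we derive an explicit constant from the exchange rule itself.

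## 1. Introduction

In Decentralized Federated Learning (DFL), clients train on private data and communicate only along the edges of a graph. Local training pulls their models apart, so a basic task of the analysis is to show that aggregation keeps them together. For doubly stochastic averaging, this follows from a spectral gap.

DecFus (Yang et al., 2026) falls outside that setting. Its aggregation matrices are only row-stochastic, differ between layers, and depend on the current models. A single round can move the mean model and increase the variance across clients. Yang et al. address this with a lemma on matrix products, followed by a decomposition into six error terms modeled on Lian et al. (2017).

We work instead with the diameter of each layer over nested balls in the communication graph, a device that Angeli and Bliman (2008; 2009) used for deterministic consensus. Taking the maximum over time of the mean-square diameters leaves one scalar inequality per radius. This paper makes the following contributions:

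- **Short Proof:** We prove the consensus bound directly from the DecFus update, including its dependence on the current models. No mixing lemma is assumed or cited.

- **Stronger Conclusion:** The bound holds in every round, rather than on average, and does not involve the optimality gap. The impermanent-exchange assumption of Yang et al. is not needed.

- **Necessary Corrections:** We show that the printed step-size condition and the printed mixing constant both fail. Our constant has a gap that can be exponentially small in the number of clients, and we show that this is unavoidable for DecFus.

Statement numbers of the form 5.x always refer to Yang et al. (2026).

## 2. Preliminaries and Related Work

Let $N\ge2$ clients form a connected graph, and let $\mathcal G_i$ consist of client $i$ and its neighbors. Client $i$ has objective $f_i$ and model $\theta_i=(\theta_{i,1},\dots,\theta_{i,R})$, split into $R$ layers. Put $f=\frac1N\sum_if_i$ and $f^*=\inf f$. As in the published proof, all clients start from the same fixed model. Each round $t=0,\dots,T-1$ has two steps.

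- *Local training:* With a fresh sample $\xi_i^t$,
$$\theta_i^{t+1/2}=\theta_i^t-\eta\nabla F_i(\theta_i^t,\xi_i^t).\tag{1}$$

- *Layer-wise aggregation:* With a row-stochastic matrix $V_r^t=[v_{ij,r}^t]$ for each layer,
$$\theta_{i,r}^{t+1}=\sum_{j\in\mathcal G_i}v_{ij,r}^t\,\theta_{j,r}^{t+1/2}.\tag{2}$$

Let $\mathcal F_t$ be the history up to and including local training in round $t$. From this history, each client decides which layers to average and which to exchange. An averaged layer uses fixed weights $w_{ij}>0$, $j\in\mathcal G_i$. An exchanged layer is copied, with probability $\gamma\in[0,1]$, from the neighbor $j^*$ of least cosine similarity. Otherwise it is copied from a uniformly random member of $\mathcal G_i\setminus\{j^*\}$. Given $\mathcal F_t$, the clients draw independently.

Write $\bar\theta^t=\frac1N\sum_i\theta_i^t$ and $\mathcal E_t=\frac1N\sum_i\mathbb E\|\theta_i^t-\bar\theta^t\|^2$. Theorem 5.8 asserts that, for $\eta\le(2L+\sigma_g\sqrt{T/N})^{-1}$,

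$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathcal E_t\le{}&\frac{18\eta^2N}{(1-\sqrt{\tilde\rho})^2\tilde D_2}\left(\frac{f(0)-f^*}{\eta T}+\frac{\eta L\sigma_l^2}{2N\tilde D_1}\right)+\frac{2\eta^2N\sigma_l^2}{(1-\tilde\rho)\tilde D_2}\\
&+\frac{18\eta^2N\sigma_g^2}{(1-\sqrt{\tilde\rho})^2\tilde D_2}+\frac{\eta^2L^2N}{\tilde D_1\tilde D_2}\left(\frac{\sigma_l^2}{1-\tilde\rho}+\frac{9\sigma_g^2}{(1-\sqrt{\tilde\rho})^2}\right).
\end{aligned}\tag{3}
$$

Here $L,\sigma_l,\sigma_g$ are the constants of Section 5, and $\tilde\rho\in[0,1)$ is a mixing constant whose existence is claimed in Lemma 5.6. The denominators, understood to be positive, are printed as

$$\tilde D_1=\frac12-\frac{9\sigma_l^2L^2N}{(1-\sqrt{\tilde\rho})^2\tilde D_2},\qquad\tilde D_2=1-\frac{18\sigma_l^2}{(1-\sqrt{\tilde\rho})^2NL^2}.\tag{4}$$

Inequality (3) has the form of Theorem 4 in the arXiv version of Lian et al. (2017), where the denominators are instead

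$$\tilde D_1=\frac12-\frac{9\eta^2L^2N}{(1-\sqrt{\tilde\rho})^2\tilde D_2},\qquad\tilde D_2=1-\frac{18\eta^2NL^2}{(1-\sqrt{\tilde\rho})^2}.\tag{5}$$

It appears that (4) is a misprint for (5). Our theorem covers both versions.

### 2.1. Related Work

For doubly stochastic gossip, short recursions for the consensus error are standard (Koloskova et al., 2020, Lemma 12; Li and Wai, 2024, Lemma 10), and Takezawa et al. (2026) refine the dependence on topology. These arguments start from a contraction property of gossip. For DecFus, establishing such a property is the main difficulty. From this literature we take the observation that only differences between local gradients drive disagreement; see Yu et al. (2019, Lemma 2).

Lobel et al. (2011) study state-dependent communication. Aghajan and Touri (2020) obtain mean-square agreement for adapted row-stochastic matrices. They grow a random spanning tree, bound ergodicity coefficients of products over overlapping intervals, and expand a double sum. Their result requires self-loops in every round and almost surely bounded inputs, and neither is available here.

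The closest precedent for our method is the comparison system for nested diameters of Angeli and Bliman (2008, Theorem 2; see also 2009, Lemma 2). Our Lemma 5 is a mean-square version of their inequality for adapted random weights. Lemma 6 handles the gradient inputs without iterating that system in time. The final absorption is the classical small-gain argument (Zames, 1966).

## 3. Motivation

A proof of (3) has to answer two questions.

- Which measure of disagreement is compatible with layer exchange?
- How can the gradients be controlled without a descent inequality?

For the first question, both averaging and copying keep a layer inside the convex hull of its previous values, so neither increases the diameter. Moreover, if every client copies from a neighbor closer to a fixed root, agreement on one ball around the root spreads to the next ball.

For the second question, the published descent argument uses that aggregation preserves the mean model. This already fails when two clients with different models both select the first one. Descent is also unnecessary, because subtracting the same vector from every gradient does not change any diameter.

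## 4. Methodology

### 4.1. Balls Around a Root

Fix a client $o$. Let $B_k$ be the set of clients within distance $k$ of $o$, and let $h\ge1$ be the largest distance from $o$. Thus $B_0=\{o\}$ and $B_h$ contains every client.

Give each $i\ne o$ a parent $\pi(i)$, a neighbor one step closer to $o$, and put $\pi(o)=o$. Then $\pi(i)\in\mathcal G_i$, and $\pi(B_k)\subseteq B_{k-1}$ for $k\ge1$.

### 4.2. Layer-wise Diameters

For a square-integrable family of models $x=(x_1,\dots,x_N)$, define

$$\delta_k(x)^2=\mathbb E\sum_{r=1}^R\max_{i,j\in B_k}\|x_{i,r}-x_{j,r}\|^2,\qquad\|x\|_*^2=\frac1N\sum_i\mathbb E\|x_i\|^2.$$

By Minkowski's inequality, each $\delta_k$ is a seminorm. It is unchanged when the same random vector is added to every $x_i$, and $0=\delta_0\le\delta_k\le\delta_h$. Also

$$\sqrt2\,\|x-\bar x\|_*\le\delta_h(x)\le\sqrt{2N}\,\|x\|_*.\tag{6}$$

The left inequality follows from $\frac1N\sum_i\|x_i-\bar x\|^2=\frac1{2N^2}\sum_{i,j}\|x_i-x_j\|^2$. The right one follows from $\|x_{i,r}-x_{j,r}\|^2\le2\sum_l\|x_{l,r}\|^2$.

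## 5. Convergence Analysis

We use Assumptions 5.1–5.3 of Yang et al., restated here. The proofs are in Appendix A.

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Unbiasedness). For all $i$ and $x$, $\mathbb E_\xi\nabla F_i(x,\xi)=\nabla f_i(x)$.

**Assumption 3** (Bounded Variance). For all $i$ and $x$,
$$\mathbb E_\xi\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_l^2,\qquad\frac1N\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\sigma_g^2.$$

The exchange rule enters the proof only through the following fact.

**Proposition 4.** *Let $a$ be the minimum of $w_{ij}$, $\gamma$ and $(1-\gamma)/(|\mathcal G_i|-1)$ over all $i$ and $j\in\mathcal G_i$, and let $p=a^N$. Then for all $t$ and $r$,*
$$\mathbb E\big[\min_iv_{i\pi(i),r}^t\mid\mathcal F_t\big]\ge p.\tag{7}$$

**Lemma 5.** *For $1\le k\le h$ and $0\le t<T$,*
$$\delta_k(\theta^{t+1})^2\le p\,\delta_{k-1}(\theta^{t+1/2})^2+(1-p)\,\delta_h(\theta^{t+1/2})^2.$$

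Set $\Gamma=\min\{T,\,3hp^{-h}\}$, with $\Gamma=T$ if $p=0$.

**Lemma 6.** *If $\delta_h(\theta^{t+1/2}-\theta^t)\le u$ for all $t<T$, then $\delta_h(\theta^t)\le\Gamma u$ for all $t\le T$.*

**Theorem 7.** *Let Assumptions 1–3 hold, and put $\tilde\rho=1-\Gamma^{-2}\in[0,1)$. If*
$$4\eta L\sqrt N\le1-\sqrt{\tilde\rho},\tag{8}$$
*then the iterates of DecFus satisfy*
$$\max_{0\le t\le T}\mathcal E_t\le\frac{2\eta^2N\sigma_l^2}{1-\tilde\rho}+\frac{16\eta^2N\sigma_g^2}{(1-\sqrt{\tilde\rho})^2}.\tag{9}$$
*In particular, (3) holds with either (4) or (5), whenever those denominators are positive.*

**Remark 1.** With the denominators (5), condition (8) is automatic, since it follows from $\tilde D_2>0$. It also follows from the published step size once
$$\sigma_g^2T\ge\frac{16L^2N^2}{(1-\sqrt{\tilde\rho})^2}.$$
Lian et al. impose a lower bound on $T$ of this kind, which Theorem 5.8 omits.

**Remark 2.** If $0<\gamma<1$, as in the experiments of Yang et al., then $p>0$. In that case $\tilde\rho$ is bounded away from $1$ uniformly in $T$, the number of layers, the objectives and the cutoff schedule. For fixed $\sigma_g>0$, the published step size then gives $\max_t\mathcal E_t=O(1/T)$. For $\gamma\in\{0,1\}$ the theorem still applies, but with $\tilde\rho=1-T^{-2}$.

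**Remark 3.** By the definition of $\mathcal G_i$, the random draw may select client $i$ itself. If self-selection is forbidden and the graph is not bipartite, the same proof applies. Let $B_k$ consist of the clients joined to $o$ by a walk of exactly $k$ edges, take $h$ such that $B_h$ contains every client, and choose the parents separately for each $k$.

The constant in Theorem 7 is a worst-case value. When the product estimate used in the published proof does hold with a better constant, that constant is retained.

**Proposition 8.** *Let Assumptions 1–3 hold, and put $A_r^{t,s}=(I-\frac1N\mathbf 1\mathbf 1^{\mathsf T})V_r^{t-1}\cdots V_r^s$. Suppose that the aggregation matrices are independent of the samples and that, for some $\tilde\rho\in[0,1)$,*
$$\mathbb E\big[\|A_r^{t,s}\|_2^2\mid\mathcal F_s\big]\le N\tilde\rho^{\,t-s}\qquad\text{for all }r\text{ and }s<t.\tag{10}$$
*Then the conclusions of Theorem 7 hold with this $\tilde\rho$, under condition (8).*

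**Remark 4.** The inequality of Lemma 5.6, applied to each time interval, implies (10) by summing over columns. Independence justifies the orthogonality used tacitly in equation (35) of Yang et al. For pure averaging with a symmetric matrix $W$, Proposition 8 gives their value $\tilde\rho=\lambda_2(W^{\mathsf T}W)$. Theorem 7 does not depend on Proposition 8.

## 6. Counterexamples

This section justifies the two corrections and is not used in the proof. Assumption 5.4 requires each weight $v_{ij,r}^t$ to equal $1$ in a fraction $q<1$ of the rounds, with $q=0$ explicitly allowed. The printed mixing constant is

$$\tilde\rho=\max_{t,r}\big|\lambda_2\big(\mathbb E[(V_r^t)^{\mathsf T}V_r^t]\big)\big|\cdot\big(1-q(1-N\epsilon)^2\big)^m\tag{11}$$

for some $1\le m\le N^2$ and $(N^2RT)^{-1}\le\epsilon\le N^{-2}$.

### 6.1. The Printed Step Size Is Insufficient

Take two clients with scalar models starting at $0$, exact gradients, and pure averaging with $w_{11}=w_{22}=0.9$. Then $q=0$ and $\tilde\rho=0.64$. Let
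$$f_1(x)=\cos x-\sigma_gx,\qquad f_2(x)=\cos x+\sigma_gx,\qquad\sigma_g=\sqrt{2/T}.$$
Here $L=1$ and $\sigma_l=0$, so $\eta=1/3$ is allowed. Formula (4) gives $\tilde D_1=1/2$ and $\tilde D_2=1$, and the right side of (3) is $O(1/T)$.

By symmetry, $\theta_1^t=-\theta_2^t=x_t$, where
$$x_{t+1}=0.8\big(x_t+\tfrac13\sin x_t+\tfrac13\sigma_g\big),\qquad x_1=\tfrac4{15}\sigma_g.$$
This map is increasing. On $[0,\frac12]$ it is at least $1.05x$, because $\sin x\ge0.95x$ there. Hence $x_t\ge\min\{\frac12,1.05^{t-1}x_1\}$ for $t\ge1$. So $\mathcal E_t\ge1/4$ in all but $O(\log T)$ rounds, and the printed theorem fails for large $T$.

### 6.2. The Printed Mixing Constant Is Invalid

Take two clients with scalar models, $f_i=0$, $L=1$, $\sigma_g=0$, and independent stochastic gradients uniform on $\{\pm\sigma_l\}$. Let $T$ be divisible by $4$. In the first $T/2$ rounds, let the aggregation matrix alternate between the swap and the identity. In the remaining rounds, average uniformly. Assumption 5.4 holds with $q=1/4$, and (11) gives $\tilde\rho\le15/16$ for every allowed $m$ and $\epsilon$.

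Fix $\eta,\sigma_l>0$ so small that, at $\tilde\rho=15/16$, condition (8) holds and all denominators in (4) and (5) are positive. The right side of (3) is then bounded in $T$. However, $\mathcal E_t=\eta^2\sigma_l^2t/2$ for $t\le T/2$, so the left side is at least $\eta^2\sigma_l^2T/16$.

The same argument rules out any $\tilde\rho$ that stays bounded away from $1$. Assumption 5.4 alone therefore cannot give a uniform constant, which is why we use the randomness of the exchange rule.

### 6.3. An Exponentially Small Gap Is Unavoidable

Run DecFus on the complete graph with $\gamma=1/2$ and one layer in $\mathbb R^2$. DecFus always exchanges its least similar layer, so this layer is always exchanged. Start at $(1,0)$, with $f_i=0$ and independent stochastic gradients uniform on $\{(0,\pm1)\}$. Thus $L=\sigma_g=0$ and $\sigma_l=1$.

Write $\theta_i^{t+1/2}=(1,\eta z_i)$, so that $|z_i|\le t+1$. Call round $t$ *good* if both values $\pm(t+1)$ occur, at least $N/8$ of the $z_i$ are positive, and at least $N/8$ are negative.

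Condition on $\mathcal F_t$ in a good round. Every client's $j^*$ holds an extreme value. Let $S$ be the set of clients whose $j^*$ holds the minimum. It contains all clients with $z_i>0$ and none with $z_i<0$. The next values $z_i'$ are independent, and:

- Each $i\in S$ has $z_i'=-(t+2)$ with probability at least $1/4$. This value is therefore missed with probability at most $(3/4)^{N/8}$.
- A client has $z_i'<0$ if it copies a nonpositive value and then steps down. Counting the two branches of the exchange rule, the expected number of such clients is at least $|S|/4+(N-|S|-1)/4=(N-1)/4$.

By Hoeffding's inequality and symmetry, the next round is good with probability at least $1-e^{-cN}$, for an absolute constant $c>0$ and all large $N$. The same holds for round $0$, where the $z_i$ are independent signs.

Take $T=\lfloor e^{cN}/2\rfloor$. With probability at least $1/2$ all rounds are good, and then both $(1,\eta t)$ and $(1,-\eta t)$ occur in $\theta^t$. Hence $\mathcal E_t\ge\eta^2t^2/N$ for $t<T$, and the left side of (3) is at least $\eta^2T^2/(4N)$ for large $N$. With (5), the right side equals $2\eta^2N/(1-\tilde\rho)$. Thus (3) forces
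$$1-\tilde\rho\le8N^2/T^2=e^{-\Omega(N)}.$$
On this graph, with uniform $w_{ij}$, Theorem 7 gives $1-\tilde\rho\ge e^{-O(N\log N)}$.

## 7. Conclusion

After two necessary corrections, the consensus theorem for DecFus follows from convexity and an induction on graph distance. The proof allows any history-dependent choice of the exchanged layers and bounds the disagreement in every round. Like Theorem 5.8, the result concerns agreement between clients and makes no claim about convergence to a stationary point of $f$.

## A. Appendix

### A.1. Proof of Theorem 7

#### A.1.1. The Idea of the Proof

Lemma 6 bounds the disagreement by the spread of the local steps. Smoothness bounds that spread by the disagreement, and (8) closes the loop.

All quantities below are finite. Indeed, the iterates are square-integrable by induction on $t$, since the gradients grow at most linearly, the noise has bounded variance, and aggregation takes convex combinations.

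#### A.1.2. Proofs of Proposition 4 and Lemmas 5 and 6

*Proof of Proposition 4.* Given $\mathcal F_t$, the $N$ weights $v_{i\pi(i),r}^t$ are independent, and each has mean at least $a$. They lie in $[0,1]$, so their minimum is at least their product. ∎

*Proof of Lemma 5.* Fix a layer $r$. Write $y_i=\theta_{i,r}^{t+1/2}$ and $\mu=\min_iv_{i\pi(i),r}^t$, and let $d_k$ be the diameter of $\{y_i:i\in B_k\}$. By (2),
$$\theta_{i,r}^{t+1}=\mu\,y_{\pi(i)}+(1-\mu)z_i$$
for some $z_i$ in the convex hull of $y_1,\dots,y_N$. This hull has diameter $d_h$. For $i,j\in B_k$, both parents lie in $B_{k-1}$, so
$$\max_{i,j\in B_k}\|\theta_{i,r}^{t+1}-\theta_{j,r}^{t+1}\|^2\le\big(\mu d_{k-1}+(1-\mu)d_h\big)^2\le\mu d_{k-1}^2+(1-\mu)d_h^2.$$
The numbers $d_{k-1}\le d_h$ are $\mathcal F_t$-measurable. By (7), the conditional mean of the right side is therefore at most $pd_{k-1}^2+(1-p)d_h^2$. Take expectations and sum over $r$. ∎

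*Proof of Lemma 6.* Let $M_k=\max_{t\le T}\delta_k(\theta^t)$ and $M=M_h$. For every $k$, we have $\delta_k(\theta^0)=0$ and $\delta_k(\theta^{t+1/2})\le\delta_k(\theta^t)+u$. Aggregation does not increase $\delta_h$, so $M\le Tu$.

It remains to show $M\le3hp^{-h}u$ when $p>0$. We may assume $M>u$. Lemma 5 then gives
$$M_k^2\le p(M_{k-1}+u)^2+(1-p)(M+u)^2\le pM_{k-1}^2+(1-p)M^2+3Mu.$$
Since $M_0=0$, induction on $k$ yields
$$M_k^2\le(1-p^k)M^2+3kMu.$$
At $k=h$, this reads $p^hM^2\le3hMu$. ∎

#### A.1.3. Detailed Proof of Theorem 7

Let $e=\max_{t\le T}\sqrt{\mathcal E_t}$. Split each stochastic gradient as $\nabla f(\bar\theta^t)+n_i^t+b_i^t$, where
$$n_i^t=\nabla F_i(\theta_i^t,\xi_i^t)-\nabla f_i(\theta_i^t),\qquad b_i^t=\nabla f_i(\theta_i^t)-\nabla f(\bar\theta^t).$$
Adding and subtracting $\nabla f_i(\bar\theta^t)$ in $b_i^t$, Assumptions 1 and 3 give
$$\|n^t\|_*\le\sigma_l,\qquad\|b^t\|_*\le\sigma_g+Le.\tag{12}$$

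The common term $\nabla f(\bar\theta^t)$ does not affect $\delta_h$. By the right side of (6), Lemma 6 applies with $u=\eta\sqrt{2N}(\sigma_l+\sigma_g+Le)$. By the left side of (6), $\sqrt2\,e\le\Gamma u$. Since $\Gamma=(1-\tilde\rho)^{-1/2}\le(1-\sqrt{\tilde\rho})^{-1}$, we obtain

$$e\le\underbrace{\frac{\eta\sqrt N\,\sigma_l}{\sqrt{1-\tilde\rho}}}_{\alpha}+\underbrace{\frac{\eta\sqrt N\,\sigma_g}{1-\sqrt{\tilde\rho}}}_{\beta}+\frac{\eta L\sqrt N}{1-\sqrt{\tilde\rho}}\,e.\tag{13}$$

By (8), the last term is at most $e/4$. Hence
$$e^2\le\tfrac{16}9(\alpha+\beta)^2=2\alpha^2+16\beta^2-\tfrac29(\alpha-8\beta)^2,$$
which proves (9).

Finally, $\tilde D_2\le1$ in both (4) and (5). When the denominators are positive, the second and third terms of (3) therefore dominate the right side of (9), and the other two terms are nonnegative. ∎

### A.2. Proof of Proposition 8

Let $A^{t,s}$ act on layer $r$ as $A_r^{t,s}$. It annihilates every family of identical models, so unrolling (1) and (2) gives
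$$\theta^t-\bar\theta^t=-\eta\sum_{s<t}A^{t,s}n^s-\eta\sum_{s<t}A^{t,s}b^s.$$
By (10), $\|A^{t,s}x\|_*\le\sqrt N\,\tilde\rho^{(t-s)/2}\|x\|_*$ for every $\mathcal F_s$-measurable family $x$.

Given all aggregation matrices and all samples before round $s$, the noise $n^s$ has mean zero. The terms of the first sum are therefore orthogonal, and by (12) that sum has norm at most $\sqrt N\sigma_l/\sqrt{1-\tilde\rho}$. By the triangle inequality and (12), the second sum has norm at most $\sqrt N(\sigma_g+Le)/(1-\sqrt{\tilde\rho})$. Maximizing over $t$ gives (13), and the rest of the proof is unchanged. ∎
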